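# Convergence of weighted random k-nearest-neighbour imputation: a sharp threshold for k

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random k-nearest-neighbour (RKNN) imputation copies missing values from one of the $k$ nearest complete records. With equal donor probabilities it can be inconsistent when data are missing at random (MAR) in several patterns. We construct unequal donor probabilities from the data. The records are i.i.d. with an arbitrary distribution, distance is given by a norm, and the mechanism is everywhere MAR, with a positive conditional probability of a record being complete. If this probability is at least $p$, any fixed $k\ge 1/p$ gives imputed values with asymptotically the correct distribution. For $k<1/p$, no rule for choosing among these donors can guarantee this. For every fixed $k$, and every such distribution and mechanism, our rule has the smallest limiting error among all these rules, in all $f$-divergences at once. When $k\to\infty$ and $k/n\to0$, a simpler version is consistent without a lower bound $p$. No smoothness is assumed, and no rates are claimed.

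*Keywords:* Hot deck; Imputation; Non-monotone missingness; k-Nearest-neighbour; Universal consistency

## 1. Introduction

Consider a sample of independent, identically distributed records, in which any component of any record may be missing. RKNN imputation (Little, 1988) repairs an incomplete record by finding the $k$ complete records that resemble it most, drawing one of them as a *donor*, and copying the donor's values. We ask when the copied values have the distribution of the lost ones, and how large $k$ must be for this to happen.

The main theorem of Dahl (2007) asserts convergence to the correct distribution for a uniform draw with $k=\sqrt n$. It assumes MAR and a minimum probability $p>0$ of a record being complete. The argument needs the missing components to have the same conditional distribution among complete records as among recipients. This holds when there is only one incomplete pattern, but it is known not to follow from MAR in general (see Näf et al., 2024). Section 5 gives an example where the theorem fails for this reason.

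Later analyses of nearest-neighbour imputation also treat a single incomplete variable. Pashmchi et al. (2025) prove rates under a Lipschitz condition, and Yi et al. (2026) allow a learned distance. For general MAR, Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) prove convergence of nonparametric density estimators, and the latter derive a consistent imputation method. Zou and Näf (2026) study chained equations at the population level. These results for general MAR require a density, and they do not concern the choice of a nearby donor.

We keep the donors of RKNN and change only their probabilities. This restores convergence under general MAR, with no condition on the distribution of the data, and strengthens it in two directions.

- Given the bound $p$, the number of neighbours need not grow. It can be reduced from $\sqrt n$ to $\lceil 1/p\rceil$, and in the worst case no further. For smaller $k$ the same algorithm is asymptotically the best possible, separately for each distribution and mechanism.
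- If $k$ does grow, as with $k=\sqrt n$, it is enough that the conditional probability of being complete is positive.

Choosing one of $k$ independent draws from a *known* distribution, so as to imitate another known distribution, is a well-studied problem. Border (1991) characterized the attainable distributions, and Fujishige (1980) gave the polymatroid theory behind simultaneous optimality on finite sets. The problem also appears as approximate rejection sampling (Block and Polyanskiy, 2023; Kurennoy et al., 2026) and multi-draft speculative sampling (Khisti et al., 2024). For finite sets, Hu et al. (2025) have the formula in our Theorem 1(c), and Thomas and Pal (2025) use selection in proportion to fitted scores. In our problem both distributions are unknown, and they depend in an arbitrary measurable way on the recipient. Our contribution is to show that one algorithm, using only the incomplete data, does as well in the limit as if they were known.

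Section 2 states the assumptions, and Section 3 contains the algorithm, theorems and proofs. Section 4 discusses their scope, Section 5 works out an example, and Section 6 concludes.

## 2. Assumptions on how data are missing

Let $(Z_i,R_i)$, $i=0,\dots,n$, be independent copies of $(Z,R)$. Here $Z$ has an arbitrary distribution $P$ on $\mathbf R^m$, and $R\subset\{1,\dots,m\}$ is the set of observed components, called the *pattern*. We write $z^r$ for the components of $z$ that belong to $r$. Two assumptions are in force throughout.

**(MAR)** There are Borel functions $\pi_r\ge0$ with $\Pr(R=r\mid Z)=\pi_r(Z^r)$ and $\sum_r\pi_r(z^r)=1$ for every $z\in\mathbf R^m$.

**(POS)** The probability of being complete, $\pi=\pi_{\{1,\dots,m\}}$, satisfies $\pi(Z)>0$ almost surely.

The first is "everywhere MAR" in the terminology of Seaman et al. (2013). We read Dahl's lower bound as $\pi(Z)\ge p$, which is stronger than (POS). An unconditional bound would be too weak for any method: if one variable is deleted exactly when another is positive, the data say nothing about the deleted values.

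Fix an incomplete pattern $r$ of positive probability, and split $Z$ into $X=Z^r$ and the remaining components $Y$. Let $\nu_x$ be the distribution of $Y$ given $X=x$. By (MAR) it is also the distribution given $X=x$ and $R=r$, so it is the one we want to draw from. Let $\mu_x$ be the distribution of $Y$ given that $X=x$ and the record is complete.

Put $w=1/\pi$, with $w=1$ where $\pi=0$, and let $\bar\pi(x)=E(\pi(Z)\mid X=x)$. For almost every $x$ we have $\bar\pi(x)>0$, and Bayes' formula gives

$$\nu_x(dy)=\bar\pi(x)\,w(x,y)\,\mu_x(dy).\tag{1}$$

## 3. Weighted RKNN imputation

Let record 0 be the recipient. We write $E_r$ for expectation given $R_0=r$. Statements about the recipient, including "almost every $x$", refer to this conditional distribution. Distances between $X$-values are measured by a fixed norm.

The algorithm has tuning parameters $h$, $K$ and $t$, which are deterministic sequences with

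$$h\to0,\quad nh^m\to\infty,\quad K\to\infty,\quad K/n\to0,\quad t\to\infty.$$

It proceeds as follows.

1. *Weights.* Cut every axis into intervals of length $h$, which gives a grid of cubes. For an incomplete record $j$, let $D_j$ be the set of complete records that lie in the same intervals as $j$ in all components observed for $j$. Write $W(D)=\sum_{i\in D}W_i$, and give the complete records the positive weights that solve
$$W_i=1+\sum_{j:\,i\in D_j}\frac{W_i}{W(D_j)}.\tag{2}$$
2. *Neighbours.* Order the complete records as $(1),(2),\dots$ by increasing $\|X_i-X_0\|$. Break ties by independent uniform keys, drawn separately for each recipient.
3. *Scores.* With $v_i=W_{(i)}$, find positive $\alpha_1,\dots,\alpha_K$ such that
$$\alpha_i=(v_i/\rho_i)^t,\qquad \rho_i=k\,E\,\frac{\alpha_i}{\alpha_i+S},\tag{3}$$
where $S$ is the sum of $k-1$ independent uniform draws from the list $\alpha_1,\dots,\alpha_K$.
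4. *Donor.* Let $I=(s)$ with probability $\alpha_s/(\alpha_1+\dots+\alpha_k)$, for $s=1,\dots,k$, and impute $Y_I$.

If there are too few complete records, we impute zeros. This event has probability tending to zero, and we ignore it. The $K$ neighbours in step 3 serve only to calibrate the scores. The donor is always one of the $k$ nearest.

Both systems have unique solutions. Equation (2) is the stationarity condition of the strictly concave function
$$\sum_i(\log W_i-W_i)+\sum_{j:\,D_j\neq\emptyset}\log W(D_j),$$
which tends to $-\infty$ at the boundary of the positive orthant and at infinity. By (2), the weights are constant on cubes, are at least 1, and sum to at most $n+1$.

With $\beta=\log\alpha$, equation (3) reads
$$\beta_i=\frac t{t+1}\big(\log v_i+\Phi_i(\beta)\big),\qquad \Phi_i(\beta)=-\log E\,\frac{k}{\alpha_i+S}.$$
The map $\Phi$ is monotone and commutes with adding a constant, so it is non-expansive in the maximum norm. The right-hand side is therefore a contraction, and iterating it computes the scores.

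By a *donor rule* we mean any way of choosing $I$ among $(1),\dots,(k)$. It may use all the data, further randomness, and even knowledge of $P$ and the $\pi_r$. A kernel $\lambda_x$ is a *limit law* of the rule if, along some subsequence, $(X_0,Y_I)$ converges in distribution to a pair with conditional distribution $\lambda_x$. For fixed $k$, Lemma 2(c) below gives tightness, so every rule has a limit law. We write $d_{TV}(\lambda,\nu)=\sup_A|\lambda(A)-\nu(A)|$.

**Theorem 1.** *Assume (MAR) and (POS), and let $k$ be fixed. There is a kernel $\lambda_x^*$ with the following properties.*

*(a) For the algorithm above and every bounded Borel function $F$,*
$$E_r(F(Y_I)\mid X_0)\to\int F\,d\lambda^*_{X_0}\quad\text{in probability.}$$

*(b) Let $\lambda_x$ be a limit law of any donor rule. For almost every $x$ we have $\lambda_x\ll\nu_x$, and for all convex $f:[0,\infty)\to\mathbf R$,*
$$\int f\Big(\frac{d\lambda_x^*}{d\nu_x}\Big)d\nu_x\le\int f\Big(\frac{d\lambda_x}{d\nu_x}\Big)d\nu_x .$$

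*(c) For almost every $x$,*
$$d_{TV}(\lambda^*_x,\nu_x)=\max_A\big\{\nu_x(A)-1+(1-\mu_x(A))^k\big\}.$$

The proof uses four lemmas. The first shows that step 1 estimates $w$.

**Lemma 1.** *Let $e_i=|W_i-w(Z_i)|$ if record $i$ is complete, and $e_i=0$ otherwise. Then the unconditional mean $Ee_0$ tends to zero.*

**Proof.** Write $\operatorname{Av}$ for the average over the $n+1$ records. For every pattern $r$, including the complete one, define a function $\hat\pi_r$ as follows. On a grid cube $B$ of $\mathbf R^r$, it is the number of records with pattern $r$ and observed part in $B$, divided by the total weight of the complete records with $Z_i^r\in B$. It is zero if there are no such complete records.

Let $O$ be the union of the cubes of $\mathbf R^m$ that contain no complete record. Dividing (2) by $W_i$ shows that $\sum_r\hat\pi_r(z^r)=1$ for $z\notin O$. It follows that $0\le\hat\pi_r\le1$ everywhere.

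For a fixed bounded Borel function $\varphi(Z,R)$, summing over the cubes of $\mathbf R^m$ gives
$$\sum_BE\big|\operatorname{Av}(\varphi1_B)-E(\varphi1_B)\big|\to0.\tag{4}$$
Indeed, by the Cauchy–Schwarz inequality the cubes meeting a fixed ball contribute at most a constant times $(nh^m)^{-1/2}$. The others contribute at most $2\sup|\varphi|$ times the probability outside the ball.

By (4), if $b$ is a random function that is constant on cubes and bounded by 1, then $\operatorname{Av}(\varphi b)$ is within $o_P(1)$ of the integral of $\varphi b$. Taking $b=1_O$ gives $\int_O\pi\,dP=o_P(1)$. Hence $P(O)=o_P(1)$ by (POS), and then $\operatorname{Av}(1_O)=o_P(1)$.

Fix $\varepsilon>0$. By Lusin's theorem there are compact sets $\Lambda_r\subset\{\pi_r>0\}$, on which $\pi_r$ is continuous, with $\Pr(Z^R\in\Lambda_R)>1-\varepsilon$. Let $b_r$ equal, on each cube, the supremum of $\pi_r1_{\Lambda_r}$ over that cube. We claim that for small $h$,
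$$\sum_rb_r(z^r)\le1+\varepsilon\quad\text{for all }z.\tag{5}$$
Otherwise, take violating points along a sequence $h\to0$, such that every coordinate converges in $[-\infty,\infty]$. Let $z$ be the limit, with infinite coordinates replaced by 0. If $r$ contains a diverging coordinate, its term is eventually zero. Every other term has upper limit at most $\pi_r(z^r)$, because $\pi_r1_{\Lambda_r}$ is upper semicontinuous. This contradicts (MAR).

Let $Q_j$ be the ratio $\hat\pi_{R_j}/\pi_{R_j}$ at record $j$. Let $J$ be the set of records with $Z_j\notin O$ and $Z_j^{R_j}\in\Lambda_{R_j}$. Then $|J|/(n+1)\ge1-\varepsilon-o_P(1)$, and $Q_j>0$ on $J$. Grouping the records by pattern and cube, and using (5), we get
$$\sum_{j\in J}\frac1{Q_j}\le\sum_r\ \sum_{i\text{ complete}}W_i\,b_r(Z_i^r)\le(1+\varepsilon)(n+1).$$
The functions $1_{\Lambda_r}/\pi_r$ are bounded, so (4) also gives
$$\frac1{n+1}\sum_{j\in J}Q_j\le\int\sum_r\hat\pi_r\,dP+o_P(1)\le1+2^mP(O)+o_P(1).$$
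Together these yield
$$\frac1{n+1}\sum_{j\in J}\Big(Q_j+\frac1{Q_j}-2\Big)\le3\varepsilon+o_P(1).$$
The summands are nonnegative and $\varepsilon$ is arbitrary. So for each $\delta>0$, the fraction of records with $|Q_j-1|>\delta$ tends to zero in probability. By exchangeability, $Q_0\to1$ in probability.

Let $C$ be the event that record 0 is complete. On $C$ we have $Q_0=w(Z_0)/W_0$, and (POS) gives $E(w(Z_0);C)=1$. Dominated convergence shows that $E((w(Z_0)-W_0)_+;C)\to0$. Also $E(W_0;C)\le1$, since the weights sum to at most $n+1$. The identity $|W-w|=2(w-W)_++W-w$ completes the proof. □

We next need the cone argument of Stone (1977). Suppose each point of a finite configuration selects its $L$ nearest other points, with ties broken as in step 2. Then the number of points that select a given point has mean at most $\gamma L$ and second moment $O(L^2)$, where the constants depend only on the norm.

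To see this, put the given point at the origin, and cover the unit sphere by $\gamma-1$ sets of diameter less than 1. If $u$ and $v$ lie in the cone over one such set and $0<\|u\|\le\|v\|$, then $\|v-u\|<\|v\|$. So at most $L$ points of each cone select the origin. If $b$ other points lie at the origin itself, the number of them that select the given point is binomial with parameters $b$ and $\min(1,L/b)$.

For i.i.d. points $X_0,\dots,X_N$, let $\eta$ index the $L$ nearest to $X_0$. Exchangeability gives, for integrable $\varphi$,
$$E\,\frac1L\sum_{i\in\eta}|\varphi(X_i)|\le\gamma E|\varphi(X_0)|.\tag{6}$$
If $L/N\to0$, the distance to the $L$th neighbour tends to zero in probability. Approximating $\varphi$ in $L^1$ by continuous functions of compact support, and using (6), we obtain
$$E\,\frac1L\sum_{i\in\eta}|\varphi(X_i)-\varphi(X_0)|\to0.\tag{7}$$

**Lemma 2.** *Let $M\ge1$ be integers with $M/n\to0$, and write $\bar F(x)=\int F(x,y)\mu_x(dy)$. Given $R_0=r$, the following limits hold in probability.*

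*(a) $M^{-1}\sum_{s\le M}|W_{(s)}-w(Z_{(s)})|\to0$.*

*(b) If $M\to\infty$ and $\int|F|\pi\,dP<\infty$, then $M^{-1}\sum_{s\le M}F(Z_{(s)})\to\bar F(X_0)$.*

*(c) For fixed $k$ and bounded Borel $F_1,\dots,F_k$, $E_r\big(\prod_{s\le k}F_s(Z_{(s)})\mid X_0\big)\to\prod_{s\le k}\bar F_s(X_0)$.*

**Proof.** For (b) and (c), condition on which of the records $1,\dots,n$ are complete. Their number is of order $n$, and they are i.i.d. Suppose first that $X_0$ has the same distribution as their $X$-values. Given the $X$-values and the keys, the $Y_{(s)}$ are independent with distributions $\mu_{X_{(s)}}$. So (7), with $\varphi=\bar F_s$, proves (c).

The same argument proves (b) for bounded $F$, because the conditional variance of the average is $O(1/M)$. Truncation and (6) extend it to integrable $F$. Convergence in probability is preserved when the distribution of $X_0$ is replaced by one that is absolutely continuous with respect to it. The distribution given $R_0=r$ is of this kind, with density proportional to $\pi_r/\bar\pi$.

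For (a) it suffices to work unconditionally, with $X_i=Z_i^r$ for all records, whether observed or not. Fix an integer $T$, and let $\eta$ be the $L=TM$ records nearest to record 0 among *all* the others. Exchangeability and the cone argument give
$$E\,M^{-1}\sum_{i\in\eta}e_i\le\gamma T\,Ee_0,$$
which tends to zero by Lemma 1.

It remains to check that $\eta$ usually contains $(1),\dots,(M)$. Given the $X$-values and keys, the fraction of complete records in $\eta$ has standard deviation at most $T^{-1/2}$. By (7), its conditional mean tends to $\bar\pi(X_0)$ in $L^1$. By Markov's inequality, the probability that this fraction is below $1/T$ has upper limit at most
$$\Pr\big(\bar\pi(X_0)\le2T^{-1/4}\big)+T^{-1/4}.$$
This tends to zero as $T\to\infty$. □

The remaining difficulty is that (3) raises estimated quantities to a power $t\to\infty$, while Lemma 1 gives no rate. The next two lemmas show that the donor probabilities are stable nevertheless. For a Borel function $a:(0,1)\to(0,\infty)$, put
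$$\psi_a(u_1,\dots,u_k)=\frac{a(u_1)}{a(u_1)+\dots+a(u_k)},\qquad q_a(u_1)=k\int\psi_a\,du_2\cdots du_k .$$
Thus $q_a$ is the density of the point chosen from $k$ independent uniform points, with probabilities proportional to $a$.

**Lemma 3.** *For any two such functions, $\|\psi_a-\psi_b\|_1^2\le8\|q_a-q_b\|_1$.*

**Proof.** We may assume $k\ge2$. Let $U_1,\dots,U_k$ be independent and uniform, and let $p_s$ and $p_s'$ be the probabilities of choosing $U_s$ under $a$ and under $b$. Let $V_s$ be the randomized probability integral transform of $a(U_s)/b(U_s)$. The pairs $(U_s,V_s)$ are i.i.d., each $V_s$ is uniform, and sorting by $V_s$ sorts the ratios $p_s/p_s'$.

In this order the differences $p_s-p_s'$ change sign at most once, from negative to positive. Hence
$$H(\tau)=\sum_s(p_s-p'_s)1\{V_s>\tau\}$$
is nonnegative, and it equals $\frac12\sum_s|p_s-p_s'|$ between some two consecutive $V$-values. Moreover,
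$$EH(\tau)=E\big((q_a-q_b)(U_1);V_1>\tau\big)\le\tfrac12\|q_a-q_b\|_1 .$$

Let $\Gamma$ be the smallest gap between the $V_s$. Integrating over $\tau$ gives $E(\Gamma\sum_s|p_s-p_s'|)\le\|q_a-q_b\|_1$. Since $\Pr(\Gamma<\delta)\le k^2\delta$, we get
$$k\|\psi_a-\psi_b\|_1=E\sum_s|p_s-p_s'|\le2k^2\delta+\|q_a-q_b\|_1/\delta .$$
Minimizing over $\delta>0$ proves the claim. □

**Lemma 4.** *Fix $k$. There is a Borel function $\Psi(G,v)$, of a distribution $G$ on $[1,\infty)$ and a point $v\in[1,\infty)^k$, such that the following hold for every $G$.*

*(a) For $G^k$-almost every $v$, the next statement is true. Take any sequence of finite lists in $[1,\infty)$ whose empirical distributions $G_n$ converge weakly to $G$, and whose first $k$ entries converge to $v$. Solve (3) for these lists, with $t\to\infty$. Then $\alpha_1/(\alpha_1+\dots+\alpha_k)\to\Psi(G,v)$.*

*(b) Let $\rho_G(v_1)=k\int\Psi(G,v)\,G(dv_2)\cdots G(dv_k)$, and let $B=\{v_1:\rho_G(v_1)\le\tau v_1\}$ for some $\tau\ge0$. Then*
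$$\int_B\rho_G\,dG=1-(1-G(B))^k .$$

**Proof.** The case $k=1$ is trivial, so let $k\ge2$. Define $\Psi(G,v)$ as the upper limit of $\alpha_1/(\alpha_1+\dots+\alpha_k)$ when the empirical distribution, the first $k$ entries and $1/t$ approach $(G,v,0)$. This function is upper semicontinuous, hence Borel.

In (3), $\rho_i$ is a strictly increasing function of $\alpha_i$, and $v_i=\alpha_i^{1/t}\rho_i$. Therefore $\alpha_i$, $\rho_i$ and $v_i/\rho_i$ are all increasing functions of $v_i$. We write the first two as functions $\alpha_n(\cdot)$ and $\rho_n(\cdot)$ on the support of $G_n$.

Let $g_n$ and $g$ be the quantile functions of $G_n$ and $G$, so that $g_n\to g$ at the continuity points of $g$. Put $a_n=\alpha_n\circ g_n$, $\psi_n=\psi_{a_n}$ and $q_n=q_{a_n}=\rho_n\circ g_n$.

*Convergence in mean.* The functions $q_n$ are nondecreasing, with values in $[0,k]$. By Helly's theorem, every subsequence has a further subsequence along which $q_n\to q$ almost everywhere. By Lemma 3, $\psi_n$ then converges in $L^1$ to some $\psi$. This limit describes a way of choosing one of $k$ uniform points, and the chosen point has density $q$. A point of a set $A$ can be chosen only if one is present, so
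$$\int_Aq\le1-(1-|A|)^k.\tag{8}$$

Since $a_n=(g_n/q_n)^t$ and $t\to\infty$, we have $\psi(u)=0$ for almost every $u$ such that $(q/g)(u_1)>(q/g)(u_s)$ for some $s$. Thus a point of $A_\tau=\{q/g\le\tau\}$ is chosen whenever one is present, and (8) is an equality for $A=A_\tau$.

Let $q'$ be another such limit, possibly from a different sequence of lists. Both $q$ and $q'$ integrate to 1, so
$$\int\frac qg\,(q'-q)=\int_0^\infty\Big(\int_{A_\tau}(q-q')\Big)d\tau\ge0 .$$
Interchanging $q$ and $q'$ and adding gives $\int(q-q')^2/g\le0$. Hence $q$ depends only on $G$. By Lemma 3 so does $\psi$, and $\psi_n\to\psi$ in $L^1$ along the whole sequence.

*Bounds at a point.* Each $\psi_n$ is nondecreasing in $u_1$ and nonincreasing in the other arguments. Fix a version of $\psi$ with the same property, such as the upper limit along one almost everywhere convergent subsequence. Let $\sigma=(1,-1,\dots,-1)$. Since $\psi$ is monotone on lines parallel to $\sigma$, almost every $u$ satisfies $\psi(u+\delta\sigma)\to\psi(u)$ as $\delta\to0$.

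For small $\delta>0$, the value $\psi_n(u+\delta\sigma)$ is at most the average of $\psi_n$ over the box with opposite corners $u+\delta\sigma$ and $u+2\delta\sigma$. This average converges to that of $\psi$, which is at most $\psi(u+2\delta\sigma)$. With the corresponding lower bound, we have
$$\psi(u-2\delta\sigma)\le\liminf\psi_n(u-\delta\sigma)\le\limsup\psi_n(u+\delta\sigma)\le\psi(u+2\delta\sigma).\tag{9}$$

*From quantiles to list entries.* Let $u\in(0,1)$ be a continuity point of $g$, and let $y_n\to g(u)$, where $y_n$ is an entry of the $n$th list. We claim that for every small $\delta>0$,
$$(1-o(1))\,a_n(u-\delta)\le\alpha_n(y_n)\le(1+o(1))\,a_n(u+\delta).\tag{10}$$

Suppose $g(u)$ is not an atom of $G$. Choose continuity points $u'\in(u-\delta,u)$ and $u''\in(u,u+\delta)$. Then $g(u')<g(u)<g(u'')$, so eventually $g_n(u')<y_n<g_n(u'')$. Now (10) follows by monotonicity.

Suppose instead that $g(u)$ is an atom, of mass $2\theta$. Fix $\varepsilon>0$. For large $n$, the interval $(g(u)-\varepsilon,g(u)+\varepsilon)$ contains $y_n$ and $g_n(u)$, and it has $G_n$-mass at least $\theta$. Let $v_-$ and $v_+$ be the smallest and largest entries in it, with corresponding values $\alpha_\pm$ and $\rho_\pm$.

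With probability at least $\theta^{k-1}$ we have $(k-1)\alpha_-\le S\le(k-1)\alpha_+$, and then
$$\frac{\alpha_+}{\alpha_++S}-\frac{\alpha_-}{\alpha_-+S}=\frac S{\alpha_-+S}\cdot\frac{\alpha_+-\alpha_-}{\alpha_++S}\ge\frac1{2k}\Big(1-\frac{\alpha_-}{\alpha_+}\Big).$$
Using also $v_-/\rho_-\le v_+/\rho_+$, we obtain
$$\frac{\theta^{k-1}}2\Big(1-\frac{\alpha_-}{\alpha_+}\Big)\le\rho_+-\rho_-\le\rho_+\Big(1-\frac{v_-}{v_+}\Big)\le2k\varepsilon .$$
As $\varepsilon$ is arbitrary, $\alpha_n(y_n)/a_n(u)\to1$, which proves (10).

Finally, take $v=(g(u_1),\dots,g(u_k))$. Apply (10) to each of the first $k$ entries, use (9), and let $\delta\to0$. This shows that $\alpha_1/(\alpha_1+\dots+\alpha_k)\to\psi(u)$ for all $u$ outside a null set that depends only on $G$. Hence $\Psi(G,v)=\psi(u)$ for these $u$, which proves (a). It also gives $q=\rho_G\circ g$ almost everywhere, so (b) is the equality in (8) for $A_\tau$. □

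**Proof of Theorem 1.** Let $G_x$ be the distribution of $w(x,Y)$ when $Y\sim\mu_x$, and define
$$\lambda_x^*(dy)=\rho_{G_x}(w(x,y))\,\mu_x(dy).$$
Lemma 4(b) with $\tau=k$ shows that this is a probability distribution.

(a) Let $G_n$ be the empirical distribution of $W_{(1)},\dots,W_{(K)}$. Apply Lemma 2 with $M=K$ and with $M=k$, using countable convergence-determining families of bounded Lipschitz functions. Every subsequence then has a further subsequence along which, for almost every $x$ and given $X_0=x$,
$$\big(G_n,\ (W_{(s)},F(Y_{(s)}))_{s\le k}\big)\to\big(G_x,\ (w(x,Y_s'),F(Y_s'))_{s\le k}\big)\tag{11}$$
in distribution. Here $Y_1',\dots,Y_k'$ are independent with distribution $\mu_x$.

By Skorokhod's representation we may take this convergence to be almost sure. Lemma 4(a) then applies to each of the $k$ donor probabilities, after permuting the list. By bounded convergence and symmetry,
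$$E_r(F(Y_I)\mid X_0=x)\to kE\big[\Psi\big(G_x,(w(x,Y_s'))_{s\le k}\big)F(Y_1')\big]=\int F\,d\lambda_x^* .$$
The first subsequence was arbitrary, so (a) follows.

(b) Let $A$ be open, and let $\varphi\ge0$ be bounded and continuous. The event $Y_I\in A$ requires $Y_{(s)}\in A$ for some $s\le k$. The portmanteau theorem and Lemma 2(c) therefore give
$$E_r\,\varphi(X_0)\lambda_{X_0}(A)\le E_r\,\varphi(X_0)\big[1-(1-\mu_{X_0}(A))^k\big].$$
So for almost every $x$,
$$\lambda_x(A)\le1-(1-\mu_x(A))^k\tag{12}$$
for all finite unions of open rational boxes. The inequality extends to open sets by monotone limits, and to Borel sets by outer regularity. In particular $\lambda_x\ll\mu_x$, and $\mu_x\ll\nu_x$ by (1).

Fix such an $x$ and drop it from the notation. Put $\ell=d\lambda/d\nu$ and $\ell^*=d\lambda^*/d\nu=\rho_G(w)/(\bar\pi w)$. By Lemma 4(b), $\lambda^*$ attains equality in (12) on every set $A=\{\ell^*\le\tau\}$. Hence
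$$\int(\tau-\ell)_+\,d\nu\ge\tau\nu(A)-\lambda(A)\ge\tau\nu(A)-\lambda^*(A)=\int(\tau-\ell^*)_+\,d\nu .$$
Both $\ell$ and $\ell^*$ have mean 1 under $\nu$. These inequalities for all $\tau$ are the standard criterion for convex order, and they give (b).

(c) For $A=\{\ell^*\le1\}$ we have
$$d_{TV}(\lambda^*,\nu)=\nu(A)-\lambda^*(A)=\nu(A)-1+(1-\mu(A))^k .$$
By (a), $\lambda^*$ is itself a limit law, so it satisfies (12). Hence no other set gives a larger value. □

We can now say how many neighbours are needed. For $0<p<1$, define
$$\Delta(k,p)=\max_{0\le u\le1}\Big\{\frac u{u+p(1-u)}-1+(1-u)^k\Big\}.$$

**Theorem 2.** *Assume (MAR) and (POS), and let $k$ be fixed.*

*(a) If $\pi(Z)\ge p$ almost surely, then $d_{TV}(\lambda_x^*,\nu_x)\le\Delta(k,p)$ for almost every $x$. Moreover, $\Delta(k,p)=0$ if and only if $k\ge1/p$. In that case the imputed values converge to the correct distribution $\nu_x$, in the sense of Theorem 1(a).*

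*(b) For every $\delta>0$ there are a bivariate distribution and a MAR mechanism with $\pi\ge p$, such that every limit law of every donor rule has $d_{TV}(\lambda_x,\nu_x)\ge\Delta(k,p)-\delta$ for almost every $x$.*

*(c) Without a lower bound on $\pi$, we have $d_{TV}(\lambda^*_x,\nu_x)\le E\big((1-k\pi(Z))_+\mid X=x\big)$ for almost every $x$.*

**Proof.** (a) Let $u=\mu_x(A)$. Since $1\le w\le1/p$, equation (1) gives $\nu_x(A)\le u/(u+p(1-u))$. The bound now follows from Theorem 1(c).

With $\kappa=1/p$, the function maximized in $\Delta$ equals
$$(1-u)\Big[(1-u)^{k-1}-\frac1{1+(\kappa-1)u}\Big].$$
It vanishes at $u=0$. If $k\ge\kappa$ it is nowhere positive, because $(1-u)^{k-1}(1+(\kappa-1)u)\le e^{(\kappa-k)u}\le1$. If $k<\kappa$, its derivative at 0 is $\kappa-k>0$.

(b) Let $X$ be uniform on $(0,1)$, and let $Y\in\{0,1\}$ be independent of $X$. Take $0<\varepsilon<1-p$. Delete $Y$ alone with the constant probability $\varepsilon$. Delete $X$ alone with probability $(1-p-\varepsilon)1\{Y=1\}$, and never delete both. This mechanism is MAR, with $\pi=p$ when $Y=1$ and $\pi=1-\varepsilon$ otherwise.

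Given $u\in(0,1)$, choose $\Pr(Y=1)$ so that $\mu_x\{1\}=u$. Then
$$\nu_x\{1\}=\frac u{u+p(1-u)/(1-\varepsilon)},$$
while $\lambda_x\{1\}\le1-(1-u)^k$ by (12). Now take $u$ near the maximizer and $\varepsilon$ small.

(c) Let $\nu'$ be the probability distribution proportional to $\min(w,k)\mu_x$. Its weights lie in $[1,k]$, so the calculation in (a) shows that $\nu'$ satisfies (12). By Theorem 1(c),
$$d_{TV}(\lambda_x^*,\nu_x)\le\sup_A\big(\nu_x(A)-\nu'(A)\big).$$
By (1) we have $\nu'\ge\min(1,k\pi)\,\nu_x$, which gives the claim. □

When $k$ grows, step 3 can be omitted and no bound $p$ is needed. The imputed value then also becomes asymptotically uncorrelated with every function of the data, which is the property considered in Dahl's second theorem. Let $\mathcal F$ be generated by all the $(Z_i,R_i)$ and the tie-breaking keys.

**Theorem 3.** *Assume (MAR) and (POS). Let $k\to\infty$ and $k/n\to0$, and replace step 3 by $\alpha_s=W_{(s)}$. For every bounded Borel $F$,*
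$$E_r(F(Y_I)\mid\mathcal F)\to\int F\,d\nu_{X_0}\quad\text{in probability.}$$
*On the event that $F$ has positive variance under $\nu_{X_0}$, we also have $\sup_V|\operatorname{cor}(F(Y_I),V\mid X_0)|\to0$ in probability. The supremum is over $\mathcal F$-measurable $V$ with finite positive conditional variance.*

**Proof.** The conditional expectation equals
$$\sum_{s\le k}W_{(s)}F(Y_{(s)})\Big/\sum_{s\le k}W_{(s)} .$$
Divide the numerator and denominator by $k$. By Lemma 2(a) we may replace $W_{(s)}$ by $w(Z_{(s)})$. Lemma 2(b) applies because $\int w\pi\,dP=1$. The limit is $\int wF\,d\mu_{X_0}/\int w\,d\mu_{X_0}$, which equals $\int F\,d\nu_{X_0}$ by (1).

By the Cauchy–Schwarz inequality, the squared correlation is at most
$$\operatorname{Var}\big(E_r(F(Y_I)\mid\mathcal F)\mid X_0\big)\big/\operatorname{Var}\big(F(Y_I)\mid X_0\big).$$
Apply the first part to $F$ and $F^2$. The numerator tends to zero, and the denominator tends to the variance of $F$ under $\nu_{X_0}$. □

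For fixed $k$, an imputed value generally remains correlated with the values of its few neighbours. The last theorem shows that the completed data set still reproduces $P$, and that any fixed number of its records become independent. Let $\tilde Z_j$ be record $j$ after imputation. All recipients use the same weights, and their donors are drawn independently given $\mathcal F$.

**Theorem 4.** *Assume (MAR). Suppose either that $k$ is fixed, $\pi(Z)\ge1/k$ almost surely and steps 1–4 are used, or that the conditions and algorithm of Theorem 3 apply. Then the empirical distribution of $\tilde Z_0,\dots,\tilde Z_n$ converges weakly to $P$ in probability. For every fixed $b$, the vector $(\tilde Z_0,\dots,\tilde Z_b)$ converges in distribution to $b+1$ independent draws from $P$.*

**Proof.** It suffices to consider test functions $F$ that are products of bounded continuous functions of single components. Put $f_j=E(F(\tilde Z_j)\mid\mathcal F)$. Theorems 1–3, applied to each pattern, give $Ef_0\to\int F\,dP$. By conditional independence, $\operatorname{Av}F(\tilde Z_j)-\operatorname{Av}f_j\to0$ in probability. So we must show that $\operatorname{Av}f_j$ concentrates around its mean.

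In the case of Theorem 3, $f_j$ is within $o(1)$ in $L^1$ of a fixed function of $(Z_j,R_j)$. The law of large numbers then applies.

For fixed $k$, define $f_j'$ like $f_j$, but with the true weights $w(Z_i)$, and with $K'=\lceil n^{1/8}\rceil$ in place of $K$. For an incomplete record $j$, set $f_j'=0$ unless its $K'$ nearest complete records are among its $L=\lceil n^{1/4}\rceil$ nearest records of all kinds. As in the proof of Lemma 2(a), distances here use the true values of the components in $R_j$. That proof shows that the exception has probability tending to zero.

The convergence (11) holds jointly for the two versions, with the same limit. By Lemma 4(a), their donor probabilities differ by $o_P(1)$. Hence $E|f_0-f_0'|\to0$.

Now replace record $i$, together with the keys it uses as a recipient, by an independent copy. For $j\ne i$, the term $f_j'$ can change only if $i$ is among the $L$ records nearest to $j$, before or after the replacement. By the cone argument, applied to each pattern, the number of such $j$ has second moment $O(L^2)$. The Efron–Stein inequality bounds a variance by half the sum of the mean squared changes under these replacements. It gives
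$$\operatorname{Var}(\operatorname{Av}f'_j)=O(L^2/n)\to0,$$
which proves the first claim.

For bounded continuous $F_0,\dots,F_b$, exchangeability gives
$$E\prod_{l=0}^bF_l(\tilde Z_l)=E\prod_{l=0}^b\operatorname{Av}F_l(\tilde Z_j)+O(1/n).$$
The second claim therefore follows from the first. □

## 4. Discussion

With a single incomplete pattern, $w(x,y)$ does not depend on $y$. Then $\mu_x=\nu_x$, and one neighbour suffices. With several patterns, the complete records can under-represent some values of $Y$, and the neighbourhood must be large enough to contain these values sufficiently often. Inequality (12), which is Border's condition, expresses this requirement. Theorem 1 shows that it is asymptotically the only obstacle. For instance, five neighbours suffice whenever every record has at least a 20% chance of being complete. The algorithm itself does not use $p$.

Step 1 builds on familiar ideas. Equation (2) is the EM equation for an incomplete contingency table (Fuchs, 1982), as also used in fractional hot deck imputation (Im et al., 2018). The two-sided comparison in Lemma 1 is related to the uniqueness argument of Gill et al. (1997). Sun and Tchetgen Tchetgen (2018) estimate $\pi$ under non-monotone MAR with parametric models. The draw in Theorem 3 is a local form of sampling/importance resampling (Rubin, 1988).

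Our proofs use only three properties of the weights: they are at least 1, they treat the records symmetrically, and they satisfy Lemma 1. When $m$ is large the grid will be sparse, and any estimator with these properties may replace it.

The results have the following limits.

- Convergence is in probability over $X_0$. This includes every value of $X_0$ with positive probability, but it is not a statement about each individual $x$.
- Dahl allows any metric that is topologically equivalent to the Euclidean one, whereas the cone argument needs a norm. Fixed Mahalanobis and positively weighted $\ell_1$ distances are covered.
- We prove no rates. In particular, Theorem 3 has no counterpart to Dahl's explicit correlation bound $n^{-1/4}$.
- Optimality is among rules that copy from one of the $k$ nearest complete records. Methods that use incomplete donors or generate new values are not subject to (12).

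## 5. Example

Take the model in the proof of Theorem 2(b), with $\Pr(Y=1)=0.5$ and $p=\varepsilon=0.2$. A record is complete with probability 0.2 if $Y=1$, and with probability 0.8 if $Y=0$. Half of the missing $Y$-values equal 1, but only a fifth of the complete records have $Y=1$.

The neighbourhoods in Dahl's algorithm eventually contain only complete records, so its uniform draw imputes 1 with limiting probability 0.2. This contradicts Theorem 1 of Dahl (2007), although its assumptions hold.

Table 1 compares three rules for fixed $k$. The entries are calculated limits, rounded to three decimals. By Lemma 2, drawing in proportion to the weights gives $E(4B/(3B+k))$, where $B$ is binomial with parameters $k$ and 0.2. By Theorem 1(c) and (12), drawing in proportion to the scores gives $\min(0.5,\,1-0.8^k)$.

Table 1
Limiting probability of imputing $Y=1$, where the correct value is 0.5

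| Donor probabilities | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Equal | 0.200 | 0.200 | 0.200 | 0.200 | 0.200 |
| Proportional to weights | 0.200 | 0.296 | 0.349 | 0.382 | 0.404 |
| Proportional to scores | 0.200 | 0.360 | 0.488 | 0.500 | 0.500 |

The weights alone leave a substantial bias for small $k$. The scores remove it at $k=4$, one below the value $1/p=5$ that the worst case requires.

## 6. Conclusion

Under general MAR, RKNN imputation needs unequal donor probabilities, and suitable ones can be learned from the incomplete data without assumptions on the distribution of the records. If the conditional probability of being complete is at least $p$, then $\lceil1/p\rceil$ complete neighbours are sufficient for convergence to the correct distribution, and in the worst case necessary. With fewer neighbours, the algorithm attains the smallest limiting error that these donors allow. With $k\to\infty$ and $k/n\to0$, it is enough that the conditional probability of being complete is positive.

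## References

Block, A., Polyanskiy, Y., 2023. The sample complexity of approximate rejection sampling with applications to smoothed online learning. In: Conference on Learning Theory.

Border, K.C., 1991. Implementation of reduced form auctions: a geometric approach. Econometrica 59, 1175–1187.

Chérief-Abdellatif, B.-E., Näf, J., 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

Dahl, F.A., 2007. Convergence of random k-nearest-neighbour imputation. Comput. Statist. Data Anal. 51, 5913–5917.

Fuchs, C., 1982. Maximum likelihood estimation and model selection in contingency tables with missing data. J. Amer. Statist. Assoc. 77, 270–278.

Fujishige, S., 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 5, 186–196.

Gill, R.D., van der Laan, M.J., Robins, J.M., 1997. Coarsening at random: characterizations, conjectures, counter-examples. In: Proceedings of the First Seattle Symposium in Biostatistics. Springer, New York.

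Hu, Z., et al., 2025. Towards optimal multi-draft speculative decoding. In: International Conference on Learning Representations.

Im, J., Cho, I.H., Kim, J.K., 2018. FHDI: an R package for fractional hot deck imputation. R Journal 10 (1), 140–154.

Khisti, A., et al., 2024. Multi-draft speculative sampling: canonical decomposition and theoretical limits. arXiv:2410.18234.

Kurennoy, A., Yarullin, R., Reid, F., 2026. Metropolis-Hastings dominates importance resampling for policy composition. arXiv:2610.03480.

Little, R.J.A., 1988. Missing-data adjustments in large surveys. J. Bus. Econom. Statist. 6, 287–296.

Näf, J., Scornet, E., Josse, J., 2024. What is a good imputation under MAR missingness? arXiv:2403.19196.

Pashmchi, P., Benoit, J., Kanagawa, M., 2025. kNNSampler: stochastic imputations for recovering missing value distributions. Trans. Mach. Learn. Res. arXiv:2509.08366.

Rubin, D.B., 1988. Using the SIR algorithm to simulate posterior distributions. In: Bayesian Statistics 3. Oxford University Press, Oxford.

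Seaman, S., Galati, J., Jackson, D., Carlin, J., 2013. What is meant by "missing at random"? Statist. Sci. 28, 257–268.

Stone, C.J., 1977. Consistent nonparametric regression. Ann. Statist. 5, 595–620.

Sun, B., Tchetgen Tchetgen, E.J., 2018. On inverse probability weighting for nonmonotone missing at random data. J. Amer. Statist. Assoc. 113, 369–379.

Thomas, R., Pal, A., 2025. Global resolution: optimal multi-draft speculative sampling via convex minimization. Preprint.

Yi, H., Hohman, T.J., Jefferson, A.L., Chen, Q., Zhang, P., 2026. Adaptive k-nearest-neighbor multiple imputation with Bayesian relevance learning. arXiv:2612.12588.

Zou, Y., Hu, H., Kremling, G., Näf, J., 2026. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

Zou, Y., Näf, J., 2026. A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031.
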